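# Ferromagnetic threshold of a two-dimensional Ising spin glass with correlated disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the square-lattice $\pm J$ spin glass whose bonds are drawn from the $Z_2$ gauge Higgs model with bond coupling $K_1\ge0$ and plaquette coupling $K_2\ge0$. Its average energy is analytic in the Nishimori subspace and gives no sign of where ferromagnetism sets in. We determine, up to constant factors, the distance of the onset from the Onsager coupling $K_c$. If $K_1\le K_c+ce^{-16K_2/15}$, the average magnetization induced by a fixed boundary decays exponentially with the system size at every temperature. If both $K_1$ and the inverse temperature $K$ exceed $K_c+Ce^{-16K_2/15}$, the system is ferromagnetic, zero temperature included. For large $C$ its magnetization is close, in ratio, to the product of the pure spontaneous magnetizations at $K$ and $K_1$. In particular, the Nishimori subspace contains a magnetic transition for every $K_2\ge0$. At $K=K_1=K_c$ the decay length of the magnetization is of order $e^{16K_2/15}$.

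## I. Introduction

Phase boundaries of finite-dimensional spin glasses are known almost entirely from numerical work. Gauge symmetry restricts their shape [1], and contour arguments establish ferromagnetism when negative bonds are rare [2,3]. Neither method locates a boundary precisely enough to yield an exponent.

Nishimori [4] introduced a spin glass in which a coupling $K_1$ favors positive bonds and a coupling $K_2$ penalizes frustrated plaquettes. He showed that the average energy in the subspace $K=K_1$, where $K$ is the inverse temperature, is analytic for small $K_2$, and for all $K_2>0$ on the square lattice. He also argued by perturbation in $K_2$ that suppressing frustration should stabilize the ferromagnet, but left the existence of a transition unproved.

We ask how strongly frustration must be suppressed to bring the ferromagnetic threshold within a given distance of that of the pure system. On the square lattice, the threshold in the subspace $K=K_1$ is numerically about $1.05$ when $K_2=0$. When $K_2=\infty$ it is $K_c=\frac12\ln(1+\sqrt2)\approx0.44$. An isolated negative bond frustrates two plaquettes, which suggests a shift of order $e^{-4K_2}$. We prove that the shift is much larger, of order $e^{-16K_2/15}$. The same holds away from the subspace, for all $K\ge K_c+Ce^{-16K_2/15}$.

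The closest earlier work that we know is by English, Williamson and Bartlett [5]. They studied the toric code conditioned on a low density of syndromes, which correspond to frustrated plaquettes. They identified the pure Ising threshold at zero density and computed thresholds numerically at positive densities. Cavaliere and Pelissetto [6] simulated the present model in three dimensions with $K_1=0$. Greensite and Matsuyama [7] proposed a spin-glass order parameter for gauge Higgs theories, which is essentially our order parameter at $K=K_1$. To our knowledge, the rate of approach to the pure threshold has not been determined before.

Section II defines the model and presents the results, and Sec. III concludes. Appendix A collects known estimates for the pure model. Appendixes B and C contain the two main proofs.

## II. Ising spin glass with correlated disorder on the square lattice

### A. Model

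Place spins $S_i=\pm1$ on $\{-n,\dots,n\}^2$ and fix the boundary spins to $+1$. Bonds along the boundary are fixed to $+1$. The other bonds $\tau_{ij}=\pm1$ are quenched, with the distribution of Ref. [4],

$$
P(\tau)\propto\exp\Big(K_1\sum_{\langle ij\rangle}\tau_{ij}+K_2\sum_\Box\tau_\Box\Big),\qquad K_1,K_2\ge0, \tag{1}
$$

where $\tau_\Box$ is the product of the four bonds of a plaquette. The thermal average $\langle\cdot\rangle_K$ has weight $\exp(K\sum\tau_{ij}S_iS_j)$, and $[\,\cdot\,]$ is the average over $P$. We study

$$
m_n(K,K_1,K_2)=[\langle S_0\rangle_K].
$$

Zero temperature means the limit $K\to\infty$ at fixed $n$. The corresponding magnetization $M_n(K)$ of the pure ferromagnet decreases with $n$ to $M(K)$, which equals $(1-\sinh^{-4}2K)^{1/8}$ for $K>K_c$ [8]. We write

$$
t=K-K_c,\qquad t_1=K_1-K_c,\qquad w=e^{-2K_2},\qquad \Delta=w^{8/15}=e^{-16K_2/15}.
$$

The letters $c,C$ denote positive constants, independent of the couplings and of $n$, whose values may change from line to line.

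### B. Magnetization in the phase diagram

#### 1. Expression of the magnetization

Let $G_n$ be the dual graph, whose vertices are the plaquette centers $x$ with $|x|<n$. All distances are in the maximum norm. Encode $\tau$ by the set $\eta$ of dual edges that cross negative bonds. The set $\partial\eta$ of its odd-degree vertices is the set $A$ of frustrated plaquettes, and $P\propto e^{-2K_1|\eta|}w^{|\partial\eta|}$.

Let $\chi(\eta)=\pm1$ according as $\eta$ crosses the positive horizontal axis an even or odd number of times. The map $S\mapsto(\tau_{ij}S_iS_j)$ is a bijection onto the edge sets $\eta'$ with $\partial\eta'=A$, and $S_0=\chi(\eta)\chi(\eta')$. With $\zeta=e^{-2K}$ we therefore have

$$
\langle S_0\rangle_K=\chi(\eta)\,u_K(A),\qquad
u_K(A)=\frac{\sum_{\partial\eta'=A}\chi(\eta')\zeta^{|\eta'|}}{\sum_{\partial\eta'=A}\zeta^{|\eta'|}}.
$$

Averaging first at fixed $A$ gives a form of the gauge identity of Refs. [1,4],

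$$
m_n=[u_{K_1}(A)\,u_K(A)]. \tag{2}
$$

For $K=K_1$ this equals the spin-glass order parameter $[\langle S_0\rangle_K^2]$.

We next use the standard passage to clusters [9,10]. Let $\phi_K$ be the random-cluster measure on $G_n$ with free boundary conditions. It gives a set $\omega$ of open edges with $k(\omega)$ clusters the weight $(2\zeta/(1-\zeta))^{|\omega|}2^{k(\omega)}$. It represents a ferromagnet of dual spins $\sigma_x$ with coupling $\operatorname{artanh}\zeta$, and is subcritical when $K>K_c$. Define two events:

- $F_A$: every cluster contains an even number of points of $A$. This event is increasing.
- $O_r$: no open circuit in $G_r$ surrounds the origin. This event is decreasing.

Sample $\eta'$ with $\partial\eta'=A$ and weight $\zeta^{|\eta'|}$, and add each edge independently with probability $\zeta$ to obtain $\omega$. The joint weight is proportional to $(\zeta/(1-\zeta))^{|\omega|}\mathbf 1\{\eta'\subset\omega,\ \partial\eta'=A\}$. Hence $\omega$ has law $\phi_K(\cdot\,|F_A)$, and given $\omega$ all allowed $\eta'$ are equally likely.

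If $O_n$ fails, adding a surrounding circuit modulo two reverses $\chi(\eta')$. If $O_n$ holds, all allowed $\eta'$ have a common value $\chi(\omega,A)$. Thus

$$
u_K(A)=\phi_K\big(\mathbf 1_{O_n}\chi(\omega,A)\,\big|\,F_A\big),\qquad
|u_K(A)|\le\phi_K(O_n|F_A)\le\phi_K(O_n)=M_n(K), \tag{3}
$$

where we used the FKG inequality.

The probability of $A$ under Eq. (1) is proportional to $w^{|A|}\phi_{K_1}(F_A)$. Define $h$ by $\tanh h=w$. Then $\sum_Aw^{|A|}\mathbf 1_{F_A}$ is proportional to the product of $\cosh(h|\mathcal C|)$ over the clusters $\mathcal C$. It follows that

$$
|m_n|\le[\phi_{K_1}(O_n|F_A)]=\psi_{K_1,h}(O_n),\qquad
\psi_{K,h}(\omega)\propto\phi_K(\omega)\prod_{\mathcal C}\cosh(h|\mathcal C|). \tag{4}
$$

The measure $\psi_{K,h}$ describes the clusters of the dual ferromagnet in the field $h$.

#### 2. Location of the threshold

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the following holds for all $K_2\ge0$. If $K,K_1\ge K_c+C_\varepsilon\Delta$, where $K=\infty$ is allowed, then*

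$$
(1-\varepsilon)M(K)M(K_1)\le\liminf_{n\to\infty}m_n\le\limsup_{n\to\infty}m_n\le M(K)M(K_1). \tag{5}
$$

*More generally, there is $C'_\varepsilon$ such that Eq. (5) holds whenever $t,t_1>0$ and*

$$
\min\{1,t,t_1\}\,t_1^{7/8}\ge C'_\varepsilon w. \tag{6}
$$

**Theorem 2.** *There are $c,C>0$ such that, for all $K_2\ge0$, $0\le K_1\le K_c+c\Delta$, $K\in[0,\infty]$ and $n\ge1$,*

$$
|m_n|\le Ce^{-c\Delta n}.
$$

To express these results as bounds on a threshold, vary $K_1\ge0$ either along $K=K_1$ or at a fixed $K\ge K_c+C_{1/2}\Delta$. Let $K_1^-$ be the infimum of the values at which $m_n$ does not tend to zero. Let $K_1^+$ be the infimum of the values above which $\liminf m_n$ is always positive. Then

$$
c\,e^{-16K_2/15}\le K_1^--K_c\le K_1^+-K_c\le C\,e^{-16K_2/15}. \tag{7}
$$

On the square lattice this confirms, for every $K_2\ge0$, the expectation of Ref. [4] that a transition accompanies the analytic energy. It also shows that any reentrance of the phase boundary at low temperature has width at most $C\Delta$ in $K_1$.

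The exponent has a simple origin. The field $h\approx w$ gives the critical dual ferromagnet a length $h^{-8/15}$, and the transition occurs when the thermal length $1/t_1$ is comparable to it. This is not a proof, because the dual ferromagnet has no transition in a field and the frustrated spins obey no Griffiths inequalities.

For Theorem 1, note that negative bonds are not rare near $K_c$, however large $K_2$ is. We show instead that the frustrated plaquettes can be joined by sparse strings. We then prove a contour estimate for every such frustration pattern, uniformly down to zero temperature.

For Theorem 2 we use Eq. (4) and show that the field makes the dual clusters percolate. This step concerns the Kertész line [11], whose scaling form has long been expected and has been studied numerically [12]; see Ref. [13] for rigorous bounds. Appendix C proves the estimate that we need.

#### 3. Decay length at the Onsager coupling

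The decay rate in Theorem 2 has the correct order.

**Theorem 3.** *For all $K_2\ge0$ and $n>\lceil1/\Delta\rceil$,*

$$
c\,\Delta^{1/4}e^{-C\Delta n}\le m_n(K_c,K_c,K_2)\le Ce^{-c\Delta n}.
$$

*Proof.* The upper bound is Theorem 2. Put $\ell=\lceil1/\Delta\rceil$, and let $E$ be the event that no plaquette of $U=[-\ell,n]\times[-\ell,\ell]$ is frustrated. By Eq. (2),

$$
m_n\ge[u_{K_c}\mathbf 1_E]^2=P(E)^2\,[\chi\,|\,E]^2 .
$$

The weight (1) is ferromagnetic in the variables $\tau$, so Griffiths' inequalities apply to it. Removing all couplings outside $U$ can only decrease $[\chi|E]$. What remains is the magnetization at the origin of a pure critical Ising model in $U$, with plus spins on the right side and free boundary elsewhere. By FKG and estimates (A1) and (A2) of Appendix A, this is at least $c\ell^{-1/8}e^{-Cn/\ell}$.

A plaquette $x$ is frustrated with probability $wb/(1+wb)$, where $b$ is the dual magnetization at $x$ with the field $h$ applied at all other vertices. The critical magnetization in a field $h$ is at most $Ch^{1/15}$ [14]. So this probability is at most $\min\{1/2,C\Delta^2\}$. Griffiths' second inequality gives

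$$
P(E)\ge\prod_{\Box\subset U}\Big[\frac{1+\tau_\Box}2\Big]\ge e^{-C\Delta^2\ell n},
$$

which completes the proof. $\square$

## III. Conclusion

On the square lattice, the ferromagnetic threshold of the plaquette-correlated spin glass exceeds the Onsager value by an amount of order $e^{-16K_2/15}$. This holds in the subspace $K=K_1$ and at every $K\ge K_c+C\Delta$. When $t$ and $t_1$ are large multiples of $\Delta$, the magnetization is close to its unfrustrated value $M(K)M(K_1)$.

We have not proved that $K_1^-=K_1^+$, or that $(K_1^\pm-K_c)/\Delta$ converges as $K_2\to\infty$. Condition (6) is sufficient for order, but we do not claim that it is sharp when $t\ll t_1$. The proofs rely on planarity, and the corresponding shift in three dimensions remains to be found.

Equation (1) also describes independent bit-flip noise that is accepted with probability $w^{|A|}$, where $A$ is its syndrome. In that language $|u_{K_1}(A)|$ is the bias of the best guess of the parity $\chi$ from the syndrome. We expect the same exponent to govern the thresholds of the post-selected codes of Ref. [5] when these are parametrized by $w$.

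## Appendix A: Estimates for the pure model

We freely use the Griffiths, GHS and FKG inequalities and the Edwards–Sokal coupling. We also use the domain Markov property of random-cluster measures and their monotonicity in the edge weights, the graph and the boundary conditions [15]. The same monotonicity holds for $\psi$, which is the marginal of a random-cluster measure with one extra vertex.

Let $B_r(x)$ be the box of radius $r$ about $x$, and $\partial B_r(x)$ its boundary. The following estimates hold for $\phi_K$ with $t\ge0$ and arbitrary boundary conditions on the region named.

**(A1)** In a rectangle of size $r$, with the aspect ratio and $tr$ bounded, the probability of an open crossing is bounded away from $0$ and $1$ [16, Theorem 1.3]. Consequently an annulus of radii $r$ and $2r$ contains a surrounding open circuit with probability at least $c$. It has an open radial crossing with probability at most $1-c$.

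**(A2)** There is $c_0\in(0,1)$ such that, for $tr\le c_0$, the probability in $B_{2r}(x)$ of $x\leftrightarrow\partial B_r(x)$ lies between $cr^{-1/8}$ and $Cr^{-1/8}$. This combines the critical one-arm estimate [16, Eq. (1.1)] with its near-critical stability [17, Theorem 1.4], as stated in [18, Theorem 2.3].

**(A3)** In $B_{2r}(x)$, the probability of $B_r(x)\leftrightarrow\partial B_{2r}(x)$ is at most $Ce^{-ctr}$. For bounded $t$ this is [17, Proposition 2.13] in the form [18, Eq. (5)], the correlation length being of order $1/t$. For large $t$ it follows by counting paths, since an edge is open with conditional probability at most $2\zeta$.

By monotonicity, the upper bounds on connection probabilities remain true for all $t\ge0$, on subgraphs, and conditionally on the edges outside the region. We need two consequences for $t>0$.

**(A4)** If $N\ge\max\{1,1/t\}$, a rectangle with sides between $N$ and $4N$ is crossed in a given direction with probability at least $e^{-CtN}$. For small $t$, join $O(tN)$ crossings of size $1/t$ using (A1) and FKG. Otherwise open a straight line, each edge having conditional probability at least $\zeta$.

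**(A5)** The infinite-volume dual correlation $g_K(y)=\langle\sigma_x\sigma_{x+y}\rangle$ is at most $C|y|^{-1/4}e^{-ct|y|}$. To see this, apply (A2) near both end points and (A3) in an annulus between them. Hence, with a smaller $c$,

$$
\sum_{y\ne0}g_K(y)e^{ct|y|}\le Ct^{-7/4}.
$$

## Appendix B: Proof of Theorem 1

### 1. Pairing the frustrated plaquettes

**Lemma 1.** *One can assign to each $\tau$ a partition $\pi$ of $A$ into pairs such that, for every function $f\ge0$ on pairs,*

$$
\Big[\prod_{s\in\pi}(1+f(s))\Big]\le\exp\Big(w^2\sum_{s=\{x,y\}}g_{K_1}(x-y)f(s)\Big).
$$

*Proof.* Replace each vertex $x$ of $G_n$ by a small tree with a distinguished leaf $\hat x$. Attach the original edges to other vertices of this tree, so that the resulting graph $\hat G$ has maximum degree three. Give the tree edges weight $1$, which is infinite Ising coupling, and the original edges weight $e^{-2K_1}$. Let $z(\gamma)$ be the product of the weights in an edge set $\gamma$.

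Each $\eta$ extends uniquely to an edge set of $\hat G$ whose odd vertices are the leaves $\hat x$ with $x\in A$. This set consists of vertex-disjoint circuits and paths. The end points of the paths define $\pi$.

For a subgraph $H$, let $Z_w(H)$ be the sum of $z(\gamma)w^{|\partial\gamma|}$ over edge sets whose odd vertices are distinguished leaves. By the high-temperature expansion,

$$
Z_w(H)/Z_0(H)=\Big\langle\prod_{\hat x\in H}(1+w\sigma_{\hat x})\Big\rangle_H,
$$

which increases with $H$ by Griffiths' inequalities. The probability that $\pi$ contains $k$ given disjoint pairs $\{x_i,y_i\}$ is therefore

$$
w^{2k}\sum_{\gamma}z(\gamma)\frac{Z_w(\hat G\setminus\gamma)}{Z_w(\hat G)}
\le w^{2k}\sum_{\gamma}z(\gamma)\frac{Z_0(\hat G\setminus\gamma)}{Z_0(\hat G)}.
$$

Here $\gamma$ is a union of disjoint paths $\gamma_i$ from $\hat x_i$ to $\hat y_i$, and $\hat G\setminus\gamma$ has their vertices removed. Sum over the paths one at a time, using

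$$
\sum_{\gamma_i\subset H}z(\gamma_i)Z_0(H\setminus\gamma_i)=Z_0(H)\langle\sigma_{\hat x_i}\sigma_{\hat y_i}\rangle_H\le Z_0(H)\,g_{K_1}(x_i-y_i).
$$

The probability is thus at most $\prod_iw^2g_{K_1}(x_i-y_i)$. Expanding $\prod(1+f)$ proves the lemma. $\square$

Fix an integer $N$ and let $n>1440N$. Cut $G_n$ by horizontal and vertical lines into *blocks* with between $N$ and $2N$ vertices per side. Distances between blocks refer to their row and column indices. The *neighborhood* of a block is the union of the blocks within distance one of it.

Fix a block $Q_0$ next to the origin. Call a set $Y$ of blocks *admissible* if it is connected through common sides and contains a block within distance $5|Y|$ of $Q_0$. There are at most $C^k$ admissible sets of size $k$, even with one block marked.

Join each pair $s$ by a fixed shortest path, called its *string*. Let $T(s)$ be the set of blocks that the string meets. A pairing $\pi$ is *$\delta$-sparse* if

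$$
\sum_{s\in\pi:\ T(s)\cap Y\ne\emptyset}|T(s)|\le\delta|Y|\quad\text{for every admissible }Y. \tag{B1}
$$

**Lemma 2.** *For all $\delta,\varepsilon>0$ there is $R$ such that, if $t_1N\ge R$ and $RNw\le t_1^{7/8}$, the pairing of Lemma 1 is $\delta$-sparse with probability at least $1-\varepsilon$.*

*Proof.* Fix $Y$ of size $k$. A string with displacement $y$ meets at most $3+2|y|/N$ blocks. At most $k(2N+2|y|)^2\le4kN^2e^{2|y|/N}$ such strings meet $Y$.

Let $\Sigma$ be the left side of Eq. (B1). For any $\lambda>0$ and $R$ large in terms of $\lambda$, Lemma 1 and (A5) give

$$
\ln[e^{\lambda\Sigma}]\le4kN^2w^2e^{3\lambda}\sum_{y\neq0}g_{K_1}(y)e^{(2\lambda+2)|y|/N}\le Ce^{3\lambda}R^{-2}k\le k.
$$

So $Y$ violates Eq. (B1) with probability at most $e^{(1-\lambda\delta)k}$. The sum over all admissible $Y$ is less than $\varepsilon$ for large $\lambda$. $\square$

### 2. Order for a fixed sparse frustration pattern

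Let $\eta_0$ be the sum of all strings modulo two, so that $\partial\eta_0=A$.

**Lemma 3.** *There is an absolute constant $\delta>0$ with the following property. For every $\varepsilon>0$ there is $R$ such that, if $N\ge R$, $tN\ge R$ and $A$ has a $\delta$-sparse pairing, then*

$$
\chi(\eta_0)\,u_K(A)\ge(1-\varepsilon)M(K).
$$

*Proof.* Write $\phi=\phi_K$, and let $\bar\omega$ be the union of $\omega$ with all strings.

*Step 1: the parity constraint is almost local.* Let $\pi'\subset\pi$. Write $A'$ for its set of end points and $T'=\bigcup_{s\in\pi'}T(s)$. Let $\tilde F$ be the event that each cluster contained in the neighborhood of some block of $T'$ has an even number of points of $A'$. This event is increasing, contains $F_{A'}$, and depends only on the edges touching those neighborhoods. We claim that

$$
\phi(F_{A'})\ge e^{-CtN|T'|}\phi(\tilde F). \tag{B2}
$$

Let $T^+$ consist of the blocks within distance one of $T'$. Require each block of $T^+$ to be crossed in both directions, and each union of two side-adjacent blocks of $T^+$ to be crossed lengthwise. By FKG and (A4), it suffices to show that these crossings and $\tilde F$ together imply $F_{A'}$.

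In each connected component $V$ of $T^+$, the crossings belong to a single cluster $\mathcal C_V$. A path that starts in a block of $T'\cap V$ and leaves its neighborhood must meet $\mathcal C_V$. This is also true next to the boundary of $G_n$, which the crossings reach.

Every other cluster meeting $A'\cap V$ is therefore contained in $V$ and, by $\tilde F$, has an even number of points of $A'$. Both ends of a string lie in the same component, so $|A'\cap V|$ is even. Hence $|A'\cap V\cap\mathcal C_V|$ is even too. Thus every cluster has an even number of points of $A'$ in every $V$, which proves Eq. (B2).

*Step 2: a contour estimate.* For $r\ge120N$, let $E_r$ be the event that some $x\notin G_r$ is joined in $\bar\omega$ to a vertex at distance at least $|x|/2$ from $x$. We show that

$$
\phi(E_r|F_A)\le\varepsilon', \tag{B3}
$$

where $\varepsilon'$ depends only on $R$ and tends to zero as $R\to\infty$.

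For a block $Q$, let $\mathcal C$ be the union of the components of $\bar\omega$ that meet $Q$. Let $Y$ be the set of blocks met by $\mathcal C$, and $\pi'$ the set of pairs whose strings lie in $\mathcal C$. On $E_r$, take $Q\ni x$. Then $k=|Y|\ge|x|/(4N)\ge30$, and $Y$ is admissible. By Eq. (B1), $|T'|\le\delta k$, and there are at most $2^k$ possibilities for $\pi'$ given $Y$.

Fix $(Q,Y,\pi')$. If $\delta\le1/250$, at least $k-9-49\delta k\ge k/2$ blocks of $Y$ are at distance at least two from $Q$ and at least four from $T'$. Select at least $k/32$ of them at mutual distance at least four. No string of $\pi'$ comes near a selected block. So $\mathcal C$ contains an $\omega$-open path from each selected block to the outside of its neighborhood. Let $D$ be the event that all these open paths exist. By (A3) and the Markov property,

$$
\phi(D\cap\tilde F)\le(Ce^{-ctN})^{k/32}\phi(\tilde F).
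$$

Condition on $\mathcal C$ and on the edges touching it. Since $A\cap\mathcal C=A'$, the event $F_A$ requires $F_{A'}$ inside $\mathcal C$ and $F_{A\setminus A'}$ outside. The outside carries the free measure of a subgraph, so the latter event has conditional probability at most $\phi(F_{A\setminus A'})$. On the other hand, FKG gives $\phi(F_A)\ge\phi(F_{A'})\phi(F_{A\setminus A'})$.

The probability, given $F_A$, that $Q$ produces $(Y,\pi')$ is therefore at most

$$
\frac{\phi(D\cap F_{A'})}{\phi(F_{A'})}\le(Ce^{-ctN})^{k/32}e^{C\delta tNk},
$$

by Eq. (B2). For a small absolute $\delta$ this is at most $(Ce^{-ctN})^k$ with new constants. Summing over $(Q,Y,\pi')$ proves Eq. (B3).

*Step 3: the magnetization.* Let $120N\le r\le720N$. The blocks meeting $G_{2r}$ form an admissible set of bounded size. After decreasing $\delta$, Eq. (B1) implies that no string meets $G_{2r}$.

Reveal the clusters that meet the complement of $G_{2r}$. They determine $F_A$, and they do not reach $G_r$ unless $E_r$ occurs. The unrevealed part carries the free measure of a subgraph of $G_{2r}$. Hence

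$$
\phi(O_r|F_A)\ge(1-\varepsilon')M_{2r}(K). \tag{B4}
$$

Off $E_r$, every circuit of $\bar\omega$ around the origin lies in $G_r$. So on $O_r\setminus E_r$ there is no such circuit.

Apply these facts first to $A=\emptyset$ and $r=120N$. FKG gives $M_n\ge\phi(O_r)\phi(E_r^c)\ge(1-\varepsilon')^2M_{240N}$. Letting $n\to\infty$ and taking $\varepsilon'\le1/2$, we obtain $M_{240N}(K)\le4M(K)$.

Now return to the given $A$ and take $r=720N$. The event $E_r$ is determined by the edges outside $G_{r/3}$. Given those edges and $F_A$, the configuration in $G_{r/3}$ dominates the free measure. Therefore

$$
\phi(O_r\cap E_r|F_A)\le\varepsilon'M_{r/3}(K)\le4\varepsilon'M(K).
$$

On $O_r\setminus E_r$ the event $O_n$ holds. Moreover $\chi(\omega,A)=\chi(\eta_0)$ there, because $\eta_0$ differs from any allowed $\eta'\subset\omega$ by a sum of circuits of $\bar\omega$. Since $O_n\subset O_r$, Eqs. (3) and (B4) yield

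$$
\chi(\eta_0)u_K(A)\ge\phi(O_r|F_A)-2\phi(O_r\cap E_r|F_A)\ge(1-9\varepsilon')M(K).\qquad\square
$$

### 3. Completion of the proof

The upper bound in Eq. (5) follows from Eqs. (2) and (3).

For the lower bound, take $R\ge1$ large enough for Lemmas 2 and 3, and set $N=\lceil R/\min\{1,t,t_1\}\rceil$. If Eq. (6) holds with the constant $2R^2$, Lemma 2 applies. When $\pi$ is sparse, Lemma 3 applies at both $K$ and $K_1$, with the same sign $\chi(\eta_0)$. Otherwise we use Eq. (3). Equation (2) then gives

$$
m_n\ge(1-\varepsilon)^3M(K)M(K_1)-\varepsilon M_n(K)M_n(K_1).
$$

This extends to $K=\infty$, because $N$ does not depend on $K$ once $t\ge1$. Let $n\to\infty$ and replace $\varepsilon$ by $\varepsilon/4$.

Finally, if $t,t_1\ge C_\varepsilon\Delta$ with $C_\varepsilon\ge1$, the left side of Eq. (6) is at least $\Delta(C_\varepsilon\Delta)^{7/8}=C_\varepsilon^{7/8}w$. This proves the first assertion. $\square$

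## Appendix C: Proof of Theorem 2

This appendix concerns the dual ferromagnet with $t\ge0$, and we identify its lattice with $\mathbb Z^2$. We explore a cluster in the field while monitoring a zero-field expectation value. Lemmas 4 and 5 show that the drift of this quantity dominates its fluctuations.

### 1. Radius and volume of a cluster

Let $\Omega\subset\mathbb Z^2$ be finite, let $v\in\Omega$, and write $B_r=B_r(v)$. Let $\phi_\Omega$ be the free zero-field measure on the subgraph induced by $\Omega$, and put $a(r)=\phi_\Omega(v\leftrightarrow\partial B_r)$.

**Lemma 4.** *There are $\kappa>0$ and an integer $r_0$ with the following property. Let $r\ge r_0$ and $tr\le c_0$. Suppose that every vertex outside $\Omega$ is joined to the exterior of $B_{5r}$ by a lattice path avoiding $\Omega$. Then*

$$
a(4r)\le\frac{a(r)}{32}+Cr^{-15/8}\sum_{x\in B_{5r}:\ B_{\kappa r}(x)\subset\Omega}\phi_\Omega(v\leftrightarrow x). \tag{C1}
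$$

*Proof.* Put $d=\lceil\kappa r\rceil$, and call a vertex $x$ *deep* if $B_{8d}(x)\subset\Omega$. Cover the annulus between $\partial B_r$ and $\partial B_{4r}$ by disjoint boxes $B_d(y)$.

Suppose that $B_d(y)$ contains a deep vertex of the annulus, and let $x\in B_d(y)$. The connection $v\leftrightarrow x$ follows from three increasing events: $v\leftrightarrow B_d(y)$, an open circuit around $B_d(y)$ in $B_{2d}(y)$, and $x\leftrightarrow\partial B_{3d}(x)$. By FKG, (A1) and (A2),

$$
\phi_\Omega(v\leftrightarrow x)\ge cd^{-1/8}\phi_\Omega(v\leftrightarrow B_d(y)).
$$

Summing over $x$ and $y$ shows that the last term of Eq. (C1) bounds the probability that $v$ is connected to a deep vertex of the annulus.

Call an open crossing of the annulus *thin* if it has no deep vertex. It remains to prove that, given the edges in $B_r$, a thin crossing has probability at most $1/32$.

Reveal the edges in the inner annulus, between radii $r$ and $2r$, and in the outer annulus, between $3r$ and $4r$. Regard each as a separate configuration. In each, the number of crossing clusters has a geometric tail, uniformly in the other edges. Indeed, once some crossing clusters have been fully explored, another exists with probability at most $1-c$ by (A1). Thus the expected number of pairs $(\mathcal C_1,\mathcal C_2)$ of an inner and an outer crossing cluster is bounded. Every thin crossing starts and ends in such a pair.

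Fix a pair and a lattice path $\gamma_0$ from $\mathcal C_1$ to $\mathcal C_2$ in $\Omega\cap B_{4r}$, open or not. If there is no such path, the pair contributes nothing. For an integer $k$ with $2r+25d<k<3r-25d$, let $\Gamma_k$ be the square curve of radius $k+\frac12$ about $v$. We claim that there are two points of $\Gamma_k$, not depending on the unrevealed edges, such that every thin crossing from $\mathcal C_1$ to $\mathcal C_2$ comes within $10d$ of one of them.

List in cyclic order the face centers $y_1,\dots,y_m$ on $\Gamma_k$ that lie within $9d$ of a vertex outside $\Omega$. If there are none, there is no thin crossing. Join each $y_i$ to such a vertex by a curve $L_i$ that stays within $9d$ of $y_i$, avoids other vertices and crosses edges transversally. Let $J_i$ consist of $L_i$, the arc of $\Gamma_k$ from $y_i$ to $y_{i+1}$, and $L_{i+1}$. Modulo two the curves $J_i$ add up to $\Gamma_k$. Hence $\gamma_0$ crosses some $J_i$ an odd number of times.

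Let $\gamma$ be a thin crossing from $\mathcal C_1$ to $\mathcal C_2$. Together with $\gamma_0$ and paths inside the two clusters, it forms a closed walk in $\Omega\cap B_{4r}$. By the hypothesis on $\Omega$, this walk has winding number zero about both ends of $J_i$. It therefore crosses $J_i$ an even number of times. The two clusters do not meet $J_i$, so $\gamma$ must cross it.

A thin crossing can meet $\Gamma_k$ only on a unit segment both of whose ends are in the list. So $\gamma$ comes within $10d$ of $y_i$ or $y_{i+1}$, as claimed.

In particular, $\gamma$ crosses one of two specified annuli of radii $11d$ and $22d$. By (A1) and FKG, neither is crossed with probability at least $c$, whatever the state of the other edges. Using values of $k$ spaced by $50d$, we find that a thin crossing has probability at most $C(1-c)^{r/(50d)}$. These constants do not depend on $\kappa$. The bound is below $1/32$ for small $\kappa$ and large $r_0$. $\square$

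### 2. Response to the field

For integers $j\ge0$ and $R\ge8$, set

$$
\ell=4^jr_0,\quad h=\ell^{-15/8},\quad N=R\ell,\quad \mathcal R=[-8N,8N]\times[-N,N],\quad z=(6N,0),
$$

and assume $tN\le c_0$.

Let $W\subset\mathcal R\setminus\{z\}$ be connected, with diameter at least $20\ell$. Consider the ferromagnet on $\mathcal R$ with the spins of $W$ fixed to $+1$ and an arbitrary set of edges leaving $W$ deleted. Write $\langle\cdot\rangle_h$ and $\langle\cdot\rangle_0$ for its averages with and without the field, and $\langle\cdot\,;\cdot\rangle_0$ for the zero-field covariance.

**Lemma 5.** *If $v\in\mathcal R\setminus W$ and $|v-z|\ge N$, then*

$$
\langle\sigma_v;\sigma_z\rangle_0\le CR^{-c}N^{-1/8}\big(\langle\sigma_v\rangle_h-\langle\sigma_v\rangle_0\big).
$$

*Proof.* We use a standard random-current identity [19]. Identify $W$ to a single vertex, and let $\hat W\supset W$ be its cluster in the sum of two independent sourceless currents. By the switching lemma, $\langle\sigma_x;\sigma_y\rangle_0$ is the normalized weight of pairs of currents with sources $\{x,y\}$ and $\emptyset$ in which $x$ is not connected to $W$. Conditioning on the cluster of $W$ gives

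$$
\langle\sigma_x;\sigma_y\rangle_0=\mathbb E\,\phi_\Omega(x\leftrightarrow y),\qquad\Omega=\mathcal R\setminus\hat W. \tag{C2}
$$

Connection probabilities involving a vertex outside $\Omega$ are taken to be zero. The set $\hat W$ is connected and has diameter at least $20\ell$, so $\Omega$ satisfies the hypothesis of Lemma 4 for $r_0\le r\le\ell$.

Write $\mu=\langle\sigma_v\rangle_h-\langle\sigma_v\rangle_0$. For $X\subset\mathcal R\setminus W$ let $\Sigma_X=\sum_{x\in X}\sigma_x$. Remove the field outside $X$ and expand the exponential. Griffiths' inequalities give

$$
\mu\ge\frac{\langle\sigma_v;e^{h\Sigma_X}\rangle_0}{\langle e^{h\Sigma_X}\rangle_0}\ge\frac{h\langle\sigma_v;\Sigma_X\rangle_0}{\langle e^{h\Sigma_X}\rangle_0}. \tag{C3}
$$

For $r_0\le r\le\ell$, take $X$ to be the set of vertices of $\mathcal R\cap B_{5r}(v)$ at distance more than $\kappa r$ from $W$. By (A2), $\langle\Sigma_X\rangle_0\le Cr^{15/8}$. By Eq. (C2) and (A2), $\langle\sigma_x;\sigma_y\rangle_0\le C(1+|x-y|)^{-1/4}$. The GHS inequality now yields

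$$
\ln\langle e^{h\Sigma_X}\rangle_0\le h\langle\Sigma_X\rangle_0+\tfrac12h^2\langle\Sigma_X;\Sigma_X\rangle_0\le Chr^{15/8}+Ch^2r^{15/4}\le C.
$$

Thus $\langle\sigma_v;\Sigma_X\rangle_0\le C\mu/h$. Equation (C3) with $X=\{v\}$ likewise gives $\mathbb P(v\in\Omega)=\langle\sigma_v;\sigma_v\rangle_0\le C\mu/h$.

Put $b(r)=r^{15/8}\,\mathbb E\,a(r)$. Averaging Eq. (C1) and using Eq. (C2), we obtain

$$
b(4r)\le\tfrac12b(r)+C\mu/h,\qquad b(r_0)\le C\mu/h.
$$

Hence $b(\ell)\le C\mu/h$, that is, $\mathbb E\,a(\ell)\le C\mu$.

A connection from $v$ to $z$ must reach $\partial B_\ell(v)$, cross the dyadic annuli between radii $\ell$ and $N/2$, and join $z$ to $\partial B_{N/8}(z)$. By (A1) and (A2),

$$
\phi_\Omega(v\leftrightarrow z)\le Ca(\ell)R^{-c}N^{-1/8}.
$$

Averaging over $\Omega$ finishes the proof. $\square$

### 3. Exploration of a cluster

**Lemma 6.** *For every $\varepsilon>0$ there is $R$, independent of $j$ and $t$, such that in the setting above the following holds. With probability at least $1-\varepsilon$ under the free measure $\psi_{K,h}$ on $\mathcal R$, an open path joins the columns at $-4N$ and $4N$.*

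*Proof.* Use the Edwards–Sokal coupling: sample the spins in the field $h$, then open each edge between equal spins with probability $p=2\zeta/(1+\zeta)$.

Let $y=(-6N,0)$. For small $\theta=\theta(\varepsilon)$ and $R\ge20/\theta$, with probability at least $1-\varepsilon/2$ there is an open circuit of plus spins in $B_{N/2}(y)$ surrounding $B_{\theta N}(y)$. At zero field this follows from (A1), which provides many circuits in distinct clusters, each with an independent sign. The field can only increase the probability, because the conditional probability of the event is increasing in the spins.

Condition on the innermost such circuit and on its interior. Let $W$ be the set of vertices on or inside it. The spins outside $W$ are distributed as if all of $W$ were fixed to $+1$.

At each step, reveal an unexamined edge $e$ from $W$ to a vertex $v\notin W$. Add $v$ to $W$ if $e$ is open, and delete $e$ otherwise. Stop with success when $W$ reaches the column $4N$, and with failure if no edge is available. At every step, the conditional law of the remaining spins is of the form considered in Lemma 5.

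Let $f$ be the *zero-field* expectation of $\sigma_z$ for the current $W$ and the current set of deleted edges. Initially $f\ge c_\theta N^{-1/8}$ by (A1), (A2) and FKG. On failure $f=0$.

Consider one step, and let all brackets refer to the current graph with $e$ removed. The conditional probability that $e$ is open is

$$
q_h=\frac{\zeta(1+\langle\sigma_v\rangle_h)}{1+\zeta\langle\sigma_v\rangle_h}.
$$

Define $q_0$ in the same way. Since $\zeta$ is bounded away from $0$ and $1$, we have $q_h-q_0\ge c(\langle\sigma_v\rangle_h-\langle\sigma_v\rangle_0)$.

The new value of $f$ is $\langle\sigma_z\rangle_0$ if $e$ is closed, and $\langle\sigma_z\,|\,\sigma_v=1\rangle_0$ if it is open. These differ by

$$
D=\frac{\langle\sigma_v;\sigma_z\rangle_0}{1+\langle\sigma_v\rangle_0}\ge0.
$$

The old value of $f$ is their average with weights $1-q_0$ and $q_0$. So the increment of $f$ is $D(\mathbf 1_{e\text{ open}}-q_0)$.

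By Lemma 5, we may choose $\lambda=cR^cN^{1/8}$ so that $\lambda D\le8(q_h-q_0)$ at every step. Hoeffding's lemma then gives, conditionally on the past,

$$
\mathbb E\,e^{-\lambda D(\mathbf 1_{e\text{ open}}-q_0)}\le\exp\Big(-\lambda D(q_h-q_0)+\frac{\lambda^2D^2}8\Big)\le1.
$$

Therefore $e^{-\lambda f}$ is a supermartingale. The exploration has bounded length, so failure has probability at most $\exp(-c\,c_\theta R^c)$. This is below $\varepsilon/2$ for large $R$. Success produces the required path. $\square$

### 4. Completion of the proof

By continuity we may assume that $K,K_1,K_2$ are positive and finite. Fix a small absolute $\varepsilon$ and the corresponding $R$. Let $\ell$ be the smallest number $4^jr_0$ that is at least $1/\Delta$. Then $N=R\ell\le C/\Delta$.

The field in Eq. (4) is at least $w\ge\ell^{-15/8}$. If $c$ in Theorem 2 is small enough, we also have $t_1\le c_0/N$. By monotonicity it suffices to bound $\psi(O_n)$ with field $\ell^{-15/8}$ and $t=c_0/N$.

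Take a square grid of points $y$ with spacing $N$. If $B_{8N}(y)\subset G_n$, four translated and rotated copies of Lemma 6 produce an open circuit around $B_N(y)$. This has probability at least $1-4\varepsilon$, conditionally on all edges outside $B_{8N}(y)$.

On $O_n$, some curve runs from the origin to the exterior of $G_n$ without meeting an open edge. Following it, we obtain a self-avoiding grid path of $k\ge n/N-C$ points, starting next to the origin, none of which has such a circuit. At least $k/17^2$ of these points have disjoint boxes $B_{8N}(y)$. There are at most $4^k$ grid paths of this length, so for small $\varepsilon$

$$
\psi(O_n)\le4^k(4\varepsilon)^{k/289}\le Ce^{-n/N}.
$$

Together with Eq. (4), this proves Theorem 2. $\square$
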